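\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\fm}{\mathfrak m}

\begin{document}
\title{Sampling of Band-limited Curves and Surfaces:\\ Exact Worst-case Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to recover the zero level set of a trigonometric polynomial from the null space of its feature matrix. For a union of irreducible planar curves, we replace the worst-case sufficient condition of Zou, Poddar and Jacob by one that is necessary and sufficient. If the samples avoid the crossings of the components, the optimal total exceeds the dimension of the feature space only by the number of interior frequencies of the factors. We also find the extreme values of the number of samples required by an individual oval. In three or more dimensions, we give the exact condition under which almost every fixed set of scan lines recovers all surfaces at once. For irreducible surfaces with known Fourier support $\Lambda$, the threshold is $2|\Lambda|-6$. Finally, we give the exact condition for random samples, which corrects an earlier criterion.
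\end{abstract}

\section{Introduction}

Many tasks in imaging and computer vision call for a shape to be inferred from a few unordered points on its boundary. The points alone do not determine the shape, so a model is needed. Zou, Poddar and Jacob \cite{ZPJ} model a planar curve as the zero level set of a trigonometric polynomial with a Fourier support $\Lambda$ of size $k_1\times k_2$, and recover it from the null space of a matrix of exponential features. They prove that more than $(k_1+k_2)^2$ arbitrary samples determine an irreducible curve. For a union of irreducible curves, they ask for more than $(k_1+k_2)(k_{1,j}+k_{2,j})$ samples on a component of bandwidth $k_{1,j}\times k_{2,j}$. These totals are more than four times the number $|\Lambda|-1$ of degrees of freedom.

This paper finds the exact worst-case requirement. The components need not be treated alike: once the samples force one factor to divide every annihilating function, less bandwidth is left for the other factors. We show that the resulting condition is both sufficient and necessary, whether the Fourier support is known or over-estimated. For $J$ disjoint components of equal bandwidth, the optimal total is within a factor $1+1/J$ of the lower bound given by linear algebra.

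We then address two questions raised in the conclusion of \cite{ZPJ}. The first is whether Hermitian symmetry of the coefficients lowers the sampling bounds. It does not lower the bound that is valid for all curves. However, for almost every real band-limited function, each level curve close enough to the minimum is determined by \emph{any} $|\Lambda|$ of its points, and this is optimal. The second is the extension to higher dimensions, where no number of arbitrary samples is enough. We take the samples on parallel scan lines fixed in advance, and find the exact number of generic lines that serves all surfaces simultaneously.

The closest worst-case result that we know of is \cite[Lemma 7]{OBJ}, which gives $2|\Lambda|-1$ samples for an irreducible planar curve of known support. Zou and Jacob \cite{ZJ1,ZJ2} showed that $|\Lambda|-1$ random samples recover a fixed irreducible surface in any dimension. They also stated a criterion for unions, which we correct for three or more components. Uniqueness of curves through nodes that are assumed to be independent is studied in \cite{HT}. Several of our tools are classical. Removing factors one at a time is the idea behind the Berzolari--Radon interpolation sets \cite{Radon} and their extension to curves of higher degree \cite{LL}. The dimension count in our upper bound for scan lines follows a method used in phase retrieval \cite{BCE}. We also use Rado's theorem on independent transversals \cite{Rado,Perfect} and the Atkinson--Sharma theorem on Birkhoff interpolation \cite{AS}. Our contributions are the exact conditions, the real curves and surfaces that prove their necessity, and the result on level curves near a minimum.

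\section{Band-limited Curves and Surfaces}

\subsection{Level set representation}
Consider functions on the periodic domain $[0,1)^n$, $n\ge2$, of the form
\[
\psi(\bx)=\sum_{\mathbf k\in\Lambda}c_{\mathbf k}\exp(2\pi\mathrm i\,\mathbf k^T\bx),
\]
where $\Lambda\subset\mathbb Z^n$ is a box of size $k_1\times\cdots\times k_n$. The zero set is denoted by $\mathcal C[\psi]$, and it does not change if $\Lambda$ is shifted. We call $\bd=(k_1-1,\dots,k_n-1)$ the \emph{degree}.

Put $t_i=\cot\pi x_i$, so that $\exp(2\pi\mathrm i x_i)=(t_i+\mathrm i)/(t_i-\mathrm i)$. Clearing denominators identifies these functions with the space $B_\bd$ of complex polynomials of degree at most $d_i$ in $t_i$. We regard the elements of $B_\bd$ as forms of multidegree $\bd$ on $\PP=(\mathbb{CP}^1)^n$, and divisibility and irreducibility refer to these forms over $\CC$. The domain $[0,1)^n$ is the set of real points of $\PP$, and Hermitian symmetric coefficients correspond to real forms. We have $\dim B_\bd=|\Lambda|$, and we set $B_\bd=0$ if $\bd$ has a negative entry.

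\subsection{Unions of irreducible components}
\begin{defn}
Let $\bd_1,\dots,\bd_J$ have positive entries. A curve ($n=2$) or surface ($n\ge3$) of \emph{type} $(\bd_1,\dots,\bd_J)$ is the zero set of $\psi=\eta_1\cdots\eta_J$, where the $\eta_j\in B_{\bd_j}$ are real, irreducible and pairwise non-proportional, and each has a real zero with nonzero gradient. The sets $\mathcal C[\eta_j]$ are its \emph{components}. A \emph{crossing} is a point that lies on two components.
\end{defn}
The regular real zero makes $\mathcal C[\eta_j]$ Zariski dense in the complex zero set of $\eta_j$. Hence a form vanishes on $\mathcal C[\eta_j]$ exactly when it is divisible by $\eta_j$. Taking real factors loses nothing, since an irreducible form that is not proportional to a real one has a real zero set of codimension at least two. We write $\Lambda_j$ for the box of degree $\bd_j$, and $\bd=\sum_j\bd_j$. An \emph{oval} is a contractible simple closed curve along which the gradient of the defining function is nonzero.

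\section{Sampling of band-limited curves and surfaces}

\subsection{Annihilation relations and recovery}
Let $\mathbf X=\mathbf X_1\cup\dots\cup\mathbf X_J$ consist of distinct samples, where $\mathbf X_j\subset\mathcal C[\eta_j]$ has $N_j$ points. Let $\Gamma\supseteq\Lambda$ be the assumed support, a box of degree $\be$. The feature matrix $\Phi_\Gamma(\mathbf X)$ has the columns $(\exp(2\pi\mathrm i\,\mathbf k^T\bx))_{\mathbf k\in\Gamma}$, $\bx\in\mathbf X$. Its left null space consists of the forms in $B_\be$ that vanish on $\mathbf X$.

For $S\subseteq\{1,\dots,J\}$ we write
\[
N_S=\sum_{j\in S}N_j,\qquad \eta_S=\prod_{j\in S}\eta_j,\qquad \be_S=\be-\sum_{j\notin S}\bd_j,
\]
and we let $\Gamma_S$ be a box of degree $\be_S$. This is the support that is left when the factors outside $S$ are removed.

\begin{defn}
The samples \emph{recover} $\mathcal C[\psi]$ if the null space equals $\psi B_{\be-\bd}$. Equivalently, $\Phi_\Gamma(\mathbf X)$ has rank
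\[
r=|\Gamma|-|\Gamma_\emptyset|.
\]
\end{defn}
This is the conclusion of the sampling theorems in \cite{ZPJ}. It holds exactly when the common zero set of the null-space functions is $\mathcal C[\psi]$. At least $r$ samples are always needed, and $r=|\Lambda|-1$ if $\Gamma=\Lambda$. The reconstruction does not need to know which component a sample comes from.

\begin{lem}\label{lem:defl}
Suppose that no sample is a crossing. Recovery fails if and only if there are a nonempty set $S$ and a form $\nu\in B_{\be_S}$ such that, for every $j\in S$, $\nu$ vanishes on $\mathbf X_j$ and is not divisible by $\eta_j$.
\end{lem}
See Appendix \ref{app:defl} for the proof.

\subsection{Irreducible planar curves: sampling theorem}
For $\mathbf a,\mathbf b\in\mathbb Z^2$, let $\langle\mathbf a,\mathbf b\rangle=a_1b_2+a_2b_1$. We use the bihomogeneous form of B\'ezout's inequality.

\begin{lem}[{\cite[Sec. V.1]{Hart}}]\label{lem:bez}
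Two forms of degrees $\mathbf a$ and $\mathbf b$ without a common factor have at most $\langle\mathbf a,\mathbf b\rangle$ common zeros in $(\mathbb{CP}^1)^2$.
\end{lem}

Take $J=1$ and $\Gamma=\Lambda$. Let $N^*(\psi)$ be the least $N$ such that every set of $N$ points of $\mathcal C[\psi]$ recovers the curve. Real-valued functions have centered supports, so we consider odd $k_1,k_2$.

\begin{prop}\label{prop:irr}
Let $k_1,k_2\ge3$ be odd.
\begin{enumerate}
\item[(a)] If $\psi$ is irreducible of bandwidth $k_1\times k_2$ and $\mathcal C[\psi]$ is an oval, then
\begin{equation}\label{eq:range}
k_1k_2\le N^*(\psi)\le 2(k_1-1)(k_2-1)+1 .
\end{equation}
The upper bound is attained by such a curve.
\item[(b)] For almost every real-valued $f$ of bandwidth $k_1\times k_2$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$, then $\psi=f-\min f-\epsilon$ is irreducible, $\mathcal C[\psi]$ is an oval, and $N^*(\psi)=k_1k_2$.
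\end{enumerate}
\end{prop}
The proof is in Appendix \ref{app:irr}. The upper inequality is just Lemma \ref{lem:bez}. Part (b) asymptotically halves it, with no assumption on the position of the samples on the curve.

\subsection{Unions of irreducible planar curves: sampling theorem}
Our main planar result covers known and over-estimated supports together. Write $\bd_j=(k_{1,j}-1,k_{2,j}-1)$.

\begin{prop}\label{prop:union}
Let $n=2$. Fix a type, a support $\Gamma\supseteq\Lambda$, and numbers $N_1,\dots,N_J$.
\begin{enumerate}
\item[(a)] Every curve of this type is recovered by every set of samples with these counts that avoids the crossings if and only if, for some numbering of the components,
\begin{equation}\label{eq:main}
N_j>\langle\bd_j,\ \be-\bd_1-\dots-\bd_{j-1}\rangle,\qquad j=1,\dots,J.
\end{equation}
The least total that satisfies \eqref{eq:main} is the same for all numberings, and equals
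\begin{equation}\label{eq:total}
r+\sum_{j=1}^J(k_{1,j}-2)(k_{2,j}-2).
\end{equation}
If all $k_{i,j}$ are odd, the condition remains necessary for the class of curves whose components are pairwise disjoint ovals.
\item[(b)] If samples may be crossings, the necessary and sufficient condition is $N_j>\langle\bd_j,\be\rangle$ for all $j$.
\end{enumerate}
\end{prop}
This is proved in Appendix \ref{app:union}. The $j$th term of the sum in \eqref{eq:total} is the number of interior points of $\Lambda_j$. Thus the excess of a worst-case guarantee over the lower bound $r$ is additive over the components, and does not depend on $\Gamma$.

\subsection{Surfaces on fixed scan lines: sampling theorem}
For $n\ge3$, two distinct irreducible surfaces can share infinitely many points, so the samples must be restricted in some way. A \emph{scan line} is a set $\{\mathbf u\}\times[0,1)$ with $\mathbf u\in[0,1)^{n-1}$. A \emph{design} is a list of $N_j$ scan lines for each $j$. Samples \emph{follow} the design if $\mathbf X_j$ has one point on each line of the $j$th list and no sample is a crossing. The design is \emph{universal} if every surface of the given type is recovered by every set of its samples that follows the design. Both the surface and the point on each line may be chosen adversarially after the lines are known.

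For $\emptyset\ne T\subseteq S$, define
\begin{equation}\label{eq:tau}
\tau(T,S)=|\Gamma_S|-|\Gamma_{S\setminus T}|+\sum_{j\in T}(|\Lambda_j|-1)-3-\chi_S ,
\end{equation}
where $\chi_S=1$ if $|S|=1$ and $\Gamma=\Lambda$, and $\chi_S=0$ otherwise.

\begin{prop}\label{prop:scan}
Let $n\ge3$, and let every $\Lambda_j$ have size at least $3$ in each direction. Almost every design is universal if and only if
\begin{equation}\label{eq:scan}
\text{every nonempty $S$ has a nonempty subset $T$ with } N_T\ge\tau(T,S).
\end{equation}
If \eqref{eq:scan} fails, there is a nonempty open set of designs that are not universal. The least total that satisfies \eqref{eq:scan} is $r+\sum_j(|\Lambda_j|-4)$ if $\Gamma\ne\Lambda$, and one less if $\Gamma=\Lambda$. In particular, for irreducible surfaces with $\Gamma=\Lambda$ the condition is
\[
N\ge2|\Lambda|-6 .
\]
\end{prop}
The proof is in Appendix \ref{app:scan}. A finite set of lines contains only finitely many designs. Hence the lines need not be assigned to the components in advance: almost every finite set of lines recovers every surface whose observed counts satisfy \eqref{eq:scan}, with at most one non-crossing sample counted per line.

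\subsection{Recovery from random samples}
For comparison, we give the exact condition when the curve or surface is fixed before the samples are drawn.

\begin{prop}\label{prop:rand}
Let $n\ge2$ and fix $\psi$. Draw the samples independently, those in $\mathbf X_j$ from densities with respect to surface measure on the regular part of $\mathcal C[\eta_j]$. Almost surely,
\begin{equation}\label{eq:rank}
\operatorname{rank}\Phi_\Gamma(\mathbf X)=\min_S\big(|\Gamma|-|\Gamma_S|+N_S\big),
\end{equation}
and no placement of the samples gives a larger rank. Thus recovery holds almost surely if
\begin{equation}\label{eq:hall}
N_S\ge|\Gamma_S|-|\Gamma_\emptyset|\quad\text{for all }S,
\end{equation}
and it fails for every placement otherwise.
\end{prop}
We derive this from Rado's theorem in Appendix \ref{app:rand}.

\section{Comparisons with earlier guarantees}
The table lists the total numbers of samples in the plane. The column marked B\'ezout applies Lemma \ref{lem:bez} to each component separately, as in Proposition \ref{prop:union}(b).

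\begin{center}
\begin{tabular}{llrrrr}
\hline
Factors & $\Gamma$ & \cite{ZPJ} & B\'ezout & Eq.~\eqref{eq:total} & $r$\\ \hline
one, $5\times5$ & $5\times5$ & 101 & 33 & 33 & 24\\
two, $3\times3$ & $5\times5$ & 122 & 34 & 26 & 24\\
two, $3\times3$ & $11\times11$ & 266 & 82 & 74 & 72\\
ten, $3\times3$ & $21\times21$ & 2530 & 810 & 450 & 440\\ \hline
\end{tabular}
\end{center}

In the first row, the bound $r+|\Lambda|$ of \cite{OBJ} gives $49$, while any $25$ samples suffice for the ovals of Proposition \ref{prop:irr}(b). A bound on the total alone cannot apply to the other rows, since all samples could lie on one component. The second row is the setting of an experiment in \cite{ZPJ}, where the split $25+25$ succeeded and the splits $49+1$ and $5+45$ failed. By \eqref{eq:main}, $17+9$ samples away from the crossings always succeed. By \eqref{eq:hall}, fewer than $8$ samples on either component always fail.

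For $\Gamma=\Lambda$, the criterion of \cite[Theorem 4]{ZJ1} for random samples consists of the inequalities \eqref{eq:hall} for $|S|=1$ and $|S|=J$. It agrees with Proposition \ref{prop:rand} when $J\le2$, but it is not sufficient in general. Three $3\times3$ factors with counts $(8,8,32)$ satisfy it. Yet $S=\{1,2\}$ in \eqref{eq:rank} bounds the rank by $49-25+16=40$, whereas recovery requires rank $48$.

\section{Discussion and Conclusion}
Proposition \ref{prop:union} settles which sample counts guarantee the recovery of all planar curves of a given type. Proposition \ref{prop:scan} does the same for surfaces sampled on generic scan lines. It leaves open whether specially chosen real lines can be universal below the threshold. We have also not determined which values strictly between the bounds in \eqref{eq:range} occur. All results concern exact samples, and we make no claim about the conditioning of the feature matrix.

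\section{Appendix}

\subsection{Proof of Lemma \ref{lem:defl}}\label{app:defl}
If recovery fails, some $\mu\in B_\be$ vanishes on $\mathbf X$ and is not divisible by $\psi$. Then $S=\{j:\eta_j\nmid\mu\}$ is nonempty, and $\mu=\nu\prod_{j\notin S}\eta_j$ with $\nu\in B_{\be_S}$. For $j\in S$, the product has no zero on $\mathbf X_j$, so $\nu$ vanishes there. Conversely, given $S$ and $\nu$, the same formula defines a form $\mu$ that vanishes on $\mathbf X$ and is not divisible by $\psi$. \qed

\subsection{Proof of Proposition \ref{prop:irr}}\label{app:irr}
\emph{Part (a).} The upper bound and its attainment are the case $J=1$ of Proposition \ref{prop:union}(a), whose proof is independent of this one. Write $k_1k_2=2m+1$. Complete $\psi$ to a basis of the band-limited functions by real-valued $g_1,\dots,g_{2m}$. Points $\bx_1,\dots,\bx_{2m}$ of the oval recover it exactly when $\det[g_i(\bx_k)]\ne0$. List the points in cyclic order and slide each to the position of the next, keeping them distinct. This is an odd permutation, so the determinant vanishes at some moment. Hence $N^*(\psi)>2m$. (This is the classical parity argument for periodic Chebyshev systems.)

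For part (b) we need two lemmas. The first is a special case of the Atkinson--Sharma theorem, in which there are no supported sequences.

\begin{lem}[\cite{AS}]\label{lem:AS}
At each of finitely many real nodes, prescribe a block of consecutive derivative orders, with $\kappa$ conditions in all. Suppose that the lowest order in a block is a nondecreasing function of the node, and that for each $0\le k<\kappa$ at least $k+1$ conditions have order at most $k$. Then a polynomial of degree less than $\kappa$ whose prescribed derivatives all vanish is zero.
\end{lem}

Let $\fm$ be the maximal ideal in the ring of complex-valued analytic germs at $\mathbf t=0$.

\begin{lem}\label{lem:jet}
Let $\bd=(a,b)$ with $a,b\ge2$ even, and let $(a+1)(b+1)=2m+1$. Every $\psi_0$ outside a proper algebraic subset of $B_\bd\cap\fm^2$ has a nondegenerate Hessian at $0$ and satisfies
\begin{equation}\label{eq:jet}
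B_\bd\cap\big((\psi_0)+\fm^{m+1}\big)=\CC\psi_0 .
\end{equation}
\end{lem}
\begin{proof}
For $\psi_0\notin\fm^3$, consider the linear map $(\mu,g)\mapsto\mu-g\psi_0 \bmod\fm^{m+1}$, where $\mu\in B_\bd$ and $g$ is a polynomial of total degree at most $m-2$. Its kernel contains $(\psi_0,1)$ and projects isomorphically onto the left side of \eqref{eq:jet}. Thus \eqref{eq:jet} is a maximal rank condition, and it is enough to find one example.

Assume $a\ge b$. The space $B_\bd\cap\fm^3$ is spanned by the monomials $t_1^pt_2^q$ with exponents in
\[
A=\{(p,q):0\le p\le a,\ 0\le q\le b,\ p+q\ge3\},\qquad |A|=2m-5 .
\]
Let $\omega(p,q)=(a+1)(aq-bp)-p$, and split $A$ into $A_1=\{\omega<-a/2\}$ and $A_2=\{\omega\ge-a/2\}$. The inequality $\omega\ge-a/2$ selects the points above the diagonal $aq=bp$, and the points on it with $p\le a/2$. By central symmetry, and because $\gcd(a,b)$ is even, it selects exactly $m$ of the $2m$ nonzero points of the rectangle. It selects $(0,1),(0,2),(1,1)$, but not $(1,0),(2,0)$. Therefore $|A_1|=m-2$ and $|A_2|=m-3$.

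For $\lambda>1$, define the arcs
\[
\gamma_1(s)=(s,\ se^s),\qquad \gamma_2(s)=(\lambda^{\omega(1,0)}se^s,\ \lambda^{\omega(0,1)}s).
\]
Let $W$ be the space of $\mu\in B_\bd\cap\fm^2$ with
\begin{equation}\label{eq:arcs}
\mu\circ\gamma_1=O(s^{m+1}),\qquad \mu\circ\gamma_2=O(s^m).
\end{equation}
These are $2m-3$ linear conditions on a space of dimension $2m-2$, so $W\ne0$.

We claim that $W\cap\fm^3=0$ for large $\lambda$. On $B_\bd\cap\fm^3$, \eqref{eq:arcs} is a square system with $m-2$ equations from $\gamma_1$ and $m-3$ from $\gamma_2$. The monomial $t_1^pt_2^q$ restricts to $s^{p+q}e^{qs}$ on $\gamma_1$ and to $\lambda^{\omega(p,q)}s^{p+q}e^{ps}$ on $\gamma_2$. By Laplace expansion, the highest possible power of $\lambda$ in the determinant has the coefficient $\pm\Delta_1\Delta_2$, where $\Delta_i$ is the minor formed by the equations from $\gamma_i$ and the monomials in $A_i$, at $\lambda=1$. Divide the restrictions by $s^3$ and use
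\[
\frac{d^k}{ds^k}\big(s^le^{\xi s}\big)\Big|_{s=0}=\frac{d^l}{d\xi^l}\,\xi^k .
\]
Up to a nonzero factor, $\Delta_1$ is then the determinant of the conditions $P^{(p+q-3)}(q)=0$, $(p,q)\in A_1$, on polynomials $P$ of degree less than $|A_1|$. Likewise, $\Delta_2$ belongs to the conditions $P^{(p+q-3)}(p)=0$, $(p,q)\in A_2$.

Since $\omega$ decreases in $p$ and increases in $q$, in both problems the orders at a node form a block whose lowest order is nondecreasing in the node. The bottom and right edges of the rectangle show that the orders occurring in $A_1$ are exactly $0,\dots,a+b-3$. The left and top edges show that those in $A_2$ are exactly $0,\dots,a+b-4$. As there are no gaps, the counting hypothesis of Lemma \ref{lem:AS} holds. So $\Delta_1\Delta_2\ne0$, which proves the claim.

An element of $W$ is now determined by its quadratic part. This part vanishes on the independent vectors $\gamma_1'(0)$ and $\gamma_2'(0)$. Hence $W=\CC\psi_0$, where $\psi_0$ has a nondegenerate Hessian. Every element of the left side of \eqref{eq:jet} lies in $\fm^2$ and satisfies \eqref{eq:arcs}, so it lies in $W$.
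\end{proof}

\emph{Part (b).} The concave function $f\mapsto\min f$ is differentiable almost everywhere. Two distinct minimizers give two distinct supergradients, so almost every $f$ has a unique minimizer.

Near $\mathbf t=0$, a band-limited function and its polynomial differ by a fixed nonvanishing analytic factor, which does not affect Lemma \ref{lem:jet}. The map $(c,\mathbf y,\psi_0)\mapsto c+\psi_0(\cdot-\mathbf y)$, with real-valued band-limited $\psi_0\in\fm^2$, is a smooth map between manifolds of dimension $2m+1$. It therefore sends null sets to null sets. So for almost every $f$, after a translation, $\psi_0=f-\min f$ vanishes only at $\mathbf t=0$ and satisfies the conclusions of Lemma \ref{lem:jet}.

By the analytic Morse lemma, there is a real-analytic local coordinate $w\in\CC$ with $\psi_0=|w|^2$. For small $\epsilon=\rho^2$, the zero set of $\psi=\psi_0-\epsilon$ is the oval $|w|=\rho$. Fix a linear complement $V$ of $\CC\psi_0$ in the space of band-limited functions. It is also a complement of $\CC\psi$ for small $\rho$.

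Expand a unit vector $\mu\in V$ as $\sum\mu_{pq}w^p\bar w^q$. We have $|\mu_{pq}|\le C^{p+q+1}$ with $C$ independent of $\mu$. Put $\alpha_k=\mu_{k0}$ and $\alpha_{-k}=\mu_{0k}$ for $k\ge0$. If $\alpha_k=0$ for all $|k|\le m$, then $\mu\in(\psi_0)+\fm^{m+1}$, contrary to \eqref{eq:jet}. By compactness, $\max_{|k|\le m}|\alpha_k|\ge c>0$ uniformly in $\mu$. For small $\rho$, the Fourier coefficients $\hat\mu_k$ of $\theta\mapsto\mu(\rho e^{\mathrm i\theta})$ satisfy, uniformly in $\mu$,
\[
\hat\mu_k=\rho^{|k|}\big(\alpha_k+O(\rho^2)\big)\quad(|k|\le m),\qquad \sum_{|k|>m}2^{|k|}|\hat\mu_k|=O(\rho^{m+1}).
\]
In particular, $M=\max_{|k|\le m}|\hat\mu_k|\ge c\rho^m/2$.

Suppose that, along a sequence $\rho\to0$, there are unit vectors $\mu\in V$ with $2m+1$ distinct zeros on $|w|=\rho$. A subsequence of the functions $M^{-1}\sum_k\hat\mu_k\zeta^k$ converges uniformly on $1/2\le|\zeta|\le2$ to a nonzero Laurent polynomial with exponents in $[-m,m]$. The limit has at most $2m$ zeros in this annulus, counted with multiplicity. This contradicts Hurwitz's theorem.

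Hence, for small $\rho$, any $2m+1$ points of the oval have the null space $\CC\psi$. Some irreducible factor $\eta$ of $\psi$, of degree $\bd'$, vanishes at $2m+1$ points of the oval. Their null space contains $\eta B_{\bd-\bd'}$, which forces $\bd'=\bd$. So $\psi$ is irreducible, and $N^*(\psi)=2m+1$ by part (a). \qed

\subsection{Proof of Proposition \ref{prop:union}}\label{app:union}
\emph{Reformulation.} Condition \eqref{eq:main} holds for some numbering if and only if
\begin{equation}\label{eq:subset}
\text{every nonempty $S$ contains some $j$ with } N_j>\langle\bd_j,\be_S\rangle .
\end{equation}
Given \eqref{eq:main}, take $j=\min S$ and note that $\be_S\le\be-\bd_1-\dots-\bd_{j-1}$ entrywise. Given \eqref{eq:subset}, start with the set of all indices and repeatedly remove the index that it provides.

\emph{Sufficiency.} If recovery fails in (a), take $S$ and $\nu$ from Lemma \ref{lem:defl}. Lemma \ref{lem:bez} gives $N_j\le\langle\bd_j,\be_S\rangle$ for all $j\in S$, contrary to \eqref{eq:subset}. In (b), Lemma \ref{lem:bez} shows directly that every $\eta_j$ divides every form in the null space.

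\emph{The total.} For $j\in S$ and $\bd_j=(a,b)$, expanding the products gives
\[
\langle\bd_j,\be_S\rangle+1=|\Gamma_S|-|\Gamma_{S\setminus\{j\}}|+(a-1)(b-1).
\]
Taking $S=\{j,\dots,J\}$ and summing over $j$ gives \eqref{eq:total}.

\emph{Extremal curves.} For $a,b\ge1$, the irreducible forms of degree $(a,b)$ form a Zariski open set. This set contains $t_1^a+t_2^b-1$, by Eisenstein's criterion at $t_2-1$. Hence irreducible forms are dense among the real ones. For small $\delta>0$, consider
\[
F=(1-t_1)^a+(1-t_2)^b-1+\delta\,t_1^at_2^b .
\]
Its restrictions to the axes are $(1-t_1)^a$ and $(1-t_2)^b$. An arbitrarily small change of the coefficients of the nonconstant pure powers splits these into $a$ and $b$ simple real roots near $1$. A further small real perturbation keeps this property and makes the form irreducible.

If $a$ and $b$ are even, the resulting zero set is a single oval that misses the origin. Indeed, the finite real zeros of $F$ lie in the compact convex set $(1-t_1)^a+(1-t_2)^b\le1$, whose boundary is a regular level curve missing the origin. There are no real zeros at infinity, since the leading coefficients $1+\delta t_2^b$, $1+\delta t_1^a$ and $\delta$ are positive. For small $\delta$ the zero set is thus an oval near that boundary, and this persists under sufficiently small perturbations.

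Let $F_j$ be the form obtained for $(a,b)=\bd_j$, and put $\eta_j(\mathbf t)=F_j(\mathbf t/s_j)$. Let the scales $s_j>0$ grow so fast that different $\eta_j$ have different zeros on the axes. If all degrees are even, we can also make the ovals pairwise disjoint, since each lies in an annulus about the origin. For $\mathbf b\le\be$, define the grid
\[
G_{\mathbf b}=\prod_{k=1}^{b_1}(t_1-k\varepsilon)\prod_{k=1}^{b_2}(t_2-k\varepsilon).
\]
For small $\varepsilon>0$, the simple roots on the axes persist on all lines of the grid. Hence, for all $j$ simultaneously, the grid meets $\mathcal C[\eta_j]$ transversally in $\langle\bd_j,\mathbf b\rangle$ distinct real points, none of which is a crossing.

\emph{Necessity in (a).} Let $S$ violate \eqref{eq:subset}, and put $\nu=G_{\be_S}$. For each $j\in S$ we can place all $N_j$ samples on this grid. Place the other samples anywhere on their components away from the crossings. No $\eta_j$ divides $\nu$, so recovery fails by Lemma \ref{lem:defl}.

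\emph{Necessity in (b).} Suppose that $N_1\le\langle\bd_1,\be\rangle$, and keep $\eta_1$. Group the lines of the grid as $G_\be=\nu H_2\cdots H_J$, where $H_j$ has degree $\bd_j$. For $j\ge2$, redefine $\eta_j$ to be a generic small real perturbation of $H_j$. This gives a curve of the required type. By transversality, $\nu\eta_2\cdots\eta_J\in B_\be$ still has $\langle\bd_1,\be\rangle$ distinct zeros on $\mathcal C[\eta_1]$. If $\mathbf X_1$ is chosen among them, this form vanishes on all samples and is not divisible by $\eta_1$. \qed

\subsection{Proof of Proposition \ref{prop:scan}}\label{app:scan}
We use Rado's theorem in its defect form. It applies to infinite sets of vectors, since each can be replaced by a finite subset with the same span.

\begin{lem}[\cite{Rado,Perfect}]\label{lem:rado}
Let $E_j$, $j\in S$, be finitely many nonempty subsets of a finite-dimensional vector space. The largest rank of a family consisting of $N_j$ vectors from each $E_j$ is
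\[
\min_{T\subseteq S}\Big(\dim\operatorname{span}\bigcup_{j\in T}E_j+N_{S\setminus T}\Big).
\]
\end{lem}

For $\emptyset\ne T\subseteq S$, let $V_T=\prod_{j\in T}B_{\bd_j}\times B_{\be_S}$. Let $\mathcal U_T\subset V_T$ be the Zariski open set of tuples $((\eta_j),\nu)$ in which each $\eta_j$ is irreducible and does not divide $\nu$. For such a tuple, $Y_j=\{\eta_j=\nu=0\}\subset\PP$ has dimension $n-2$. Define the subspace
\[
K_T=\prod_{j\in T}\big(\CC\eta_j+\nu B_{\bd_j-\be_S}\big)\times\big(\CC\nu+\eta_TB_{\be_{S\setminus T}}\big)\subset V_T .
\]
Since $\dim B_{\bd_j-\be_S}=\chi_S$, we have $\dim K_T=|T|+\chi_S+1+|\Gamma_{S\setminus T}|$, and so
\begin{equation}\label{eq:codim}
\dim V_T-\dim K_T=\tau(T,S)+2 .
\end{equation}

\emph{Sufficiency.} If a design is not universal, Lemma \ref{lem:defl} gives $S$ and $\nu$ with $\mathbf X_j\subset Y_j$ for $j\in S$. Choose $T$ by \eqref{eq:scan}. There are finitely many pairs $(T,S)$, so we fix one and show that the corresponding designs form a null set. Dimensions here are complex.

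Let $\mathcal I\subset\mathcal U_T\times\PP^{N_T}$ be defined by the conditions $\mathbf X_j\subset Y_j$, $j\in T$. Then $\dim\mathcal I\le\dim V_T+(n-2)N_T$. Let $\mathcal Z$ be the image of $\mathcal I$ in $\PP^{N_T}$, a constructible set. The fiber over a point of $\mathcal Z$ is a nonempty open subset of a linear space, and that space contains the subspace $K_T$ of any tuple in the fiber. By \eqref{eq:codim},
\[
\dim\mathcal Z\le\tau(T,S)+2+(n-2)N_T .
\]
The three-dimensional group $PGL_2(\CC)$ acts on the last coordinate of $\PP$. It preserves $\mathcal Z$ and the scan positions. It acts freely on the part of $\mathcal Z$ where the samples have at least three different last coordinates. The scan positions of this part therefore form a constructible set of dimension at most
\[
\tau(T,S)-1+(n-2)N_T<(n-1)N_T .
\]
They lie in a proper algebraic subset, whose real points form a null set.

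It remains to exclude samples with at most two different last coordinates. Fixing the last coordinate in $\eta_j$ gives a form in the other variables, which is nonzero because $\eta_j$ is irreducible. It lies in a space of dimension $h_j\le|\Lambda_j|/3$. For almost every design, no nonzero form of that space vanishes at $h_j$ of the scan positions. Two last coordinates then allow only
\[
N_T\le2\sum_{j\in T}(h_j-1)<\sum_{j\in T}(|\Lambda_j|-1)\le\tau(T,S),
\]
where we used $|\Gamma_S|-|\Gamma_{S\setminus T}|\ge4$. This contradicts the choice of $T$.

\emph{Necessity.} Let $S\ne\emptyset$ satisfy $N_T\le\tau(T,S)-1$ for all nonempty $T\subseteq S$. We construct a failure of recovery that persists when the lines are moved. Write $\partial=\partial/\partial t_n$.

\emph{Step 1: choice of the forms.} Take $\mathbf p_1,\mathbf p_2,\mathbf p_3\in\mathbb R^n$ that differ pairwise in every coordinate. For distinct indices $i,i',i''$, the polynomial
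\[
(t_i-p_{1,i})(t_{i'}-p_{2,i'})^2(t_{i''}-p_{3,i''})^2
\]
vanishes at all three points. Its gradient is zero at $\mathbf p_2$ and $\mathbf p_3$, and is a nonzero multiple of the $i$th unit vector at $\mathbf p_1$. Thus real forms of degree at least $(2,\dots,2)$ can vanish at the three points with arbitrary gradients. Choose real $\eta_j\in B_{\bd_j}$, $1\le j\le J$, and $\nu\in B_{\be_S}$ vanishing there, so that at each point any three or fewer of the gradients are independent and all have a nonzero last entry. After a generic small real perturbation, the following hold.
\begin{enumerate}
\item[(i)] The $\eta_j$ are irreducible and pairwise non-proportional. Each $Y_j$ is an irreducible transversal intersection, and hence smooth.
\item[(ii)] The points of $Y_j$ at which both forms have zero derivative along the last factor of $\PP$ form a set of codimension at least two in $Y_j$.
\item[(iii)] Near each $\mathbf p_k$, the form $\nu$ and any one or two of the $\eta_j$ have a common real zero at which the stated properties of the gradients hold.
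\end{enumerate}
Here (i) is Bertini's theorem \cite[II.8.18, III.7.9]{Hart}, and (iii) follows from transversality. For (ii), belonging to that set imposes four independent linear conditions on $(\eta_j,\nu)$ at each point of $\PP$. So the set has dimension at most $n-4$ for a generic pair.

Let $Y_j^\circ$ be the set of finite real points of $Y_j$ at which $\partial\eta_j\ne0$ and no other $\eta_i$ vanishes. By (iii), $Y_j$ has a smooth real point, and none of the excluded conditions holds on all of $Y_j$. Hence $Y_j^\circ$ is Zariski dense in $Y_j$. For $j\in S$ and $\bx\in Y_j^\circ$, define a real linear functional on $V_S$ by
\[
\ell_\bx\big((\dot\eta_i),\dot\nu\big)=\dot\nu(\bx)-\dot\eta_j(\bx)\,\frac{\partial\nu(\bx)}{\partial\eta_j(\bx)} .
\]

\emph{Step 2: for nonempty $T\subseteq S$, the functionals $\ell_\bx$ with $\bx\in\bigcup_{j\in T}Y_j^\circ$ span a space of dimension at least $\tau(T,S)-1$.} These functionals factor through $V_T$. By \eqref{eq:codim}, it suffices to show that their common kernel in $V_T$ has dimension at most $\dim K_T+3$.

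We use two standard facts. By the K\"unneth formula, $H^k(\PP,\mathcal O(\mathbf v))=0$ if $\mathbf v$ has more than $k$ negative entries. Also, the ideal sheaf $\mathcal J$ of two coprime forms of degrees $\mathbf a,\mathbf b$ has the Koszul resolution
\begin{equation}\label{eq:koszul}
0\to\mathcal O(\mathbf v-\mathbf a-\mathbf b)\to\mathcal O(\mathbf v-\mathbf a)\oplus\mathcal O(\mathbf v-\mathbf b)\to\mathcal J(\mathbf v)\to0 .
\end{equation}

Let $((\dot\eta_j),\dot\nu)$ be in the common kernel. By density, $(\dot\eta_j,\dot\nu)$ is a multiple of $(\partial\eta_j,\partial\nu)$ at each point of $Y_j$ outside the set in (ii), in every chart. The multiplier is a regular section of the tangent bundle of the last factor, which is $\mathcal O(\mathbf v)$ with $\mathbf v=(0,\dots,0,2)$. By (ii) and the smoothness of $Y_j$, it extends to all of $Y_j$.

The vectors $\mathbf v-\bd_j$ and $\mathbf v-\be_S$ have at least two negative entries, and $\mathbf v-\bd_j-\be_S$ has at least three. So \eqref{eq:koszul} gives $H^1(\mathcal J(\mathbf v))=0$ for the ideal of $Y_j$, and the section extends to $\PP$. In other words, there is a polynomial $w_j(t_n)$ of degree at most two with
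\[
\dot\eta_j=w_j\,\partial\eta_j,\qquad \dot\nu=w_j\,\partial\nu\qquad\text{on }Y_j .
\]
For $i\ne j$ in $T$, (iii) gives three points of $Y_i\cap Y_j$ with distinct last coordinates at which $\partial\nu\ne0$. Hence all $w_j$ equal a single polynomial $w$.

On forms of degree $\mathbf a$, let $D_wg=w\,\partial g-\frac{a_n}{2}w'g$. This operator preserves $B_{\mathbf a}$, and $D_wg=w\,\partial g$ on the zero set of $g$. The tuples $((D_w\eta_j),D_w\nu)$ form a space of dimension at most three. After subtracting such a tuple, $\dot\eta_j$ vanishes on $Y_j$, and $\dot\nu$ vanishes on $\bigcup_{j\in T}Y_j=\{\eta_T=\nu=0\}$.

These complete intersections are generically reduced by (i) and (iii), and hence reduced. Apply \eqref{eq:koszul} to $(\eta_j,\nu)$ in degree $\bd_j$, and to $(\eta_T,\nu)$ in degree $\be_S$. In both cases the degree of the left term has only negative entries, so its $H^1$ vanishes. Therefore
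\[
\dot\eta_j\in\CC\eta_j+\nu B_{\bd_j-\be_S},\qquad \dot\nu\in\CC\nu+\eta_TB_{\be_{S\setminus T}} .
\]
The remaining tuple thus lies in $K_T$, which completes Step 2.

\emph{Step 3: moving the lines.} By Step 2, Lemma \ref{lem:rado} and the choice of $S$, we can choose $N_j$ samples in $Y_j^\circ$, $j\in S$, whose $N_S$ functionals are independent. For $j\notin S$, choose any $N_j$ distinct points of $Y_j^\circ$. These samples define a design.

Since $\partial\eta_j\ne0$ at the samples of $\mathbf X_j$, each of them continues smoothly as a zero of $\eta_j$ on its scan line when the real form and the line are varied. Consider the $N_S$ real equations $\nu(\bx)=0$ at the continued samples with $j\in S$. Their differentials with respect to $((\eta_j)_{j\in S},\nu)$ are the independent functionals $\ell_\bx$. By the implicit function theorem, the equations have a nearby real solution for every nearby design. Irreducibility, non-proportionality, non-divisibility and avoidance of crossings are open conditions. By Lemma \ref{lem:defl}, none of these designs is universal.

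\emph{The total.} Assume \eqref{eq:scan}. Start with the set $S$ of all indices, and repeatedly remove the subset $T$ that \eqref{eq:scan} provides. There are at most $J$ steps, and $\chi_S=1$ can occur only in the last step and only if $\Gamma=\Lambda$. Summing \eqref{eq:tau} over the steps gives the stated lower bound on the total.

The bound is attained by $N_j=\tau(\{j\},\{j,\dots,J\})$. These counts satisfy \eqref{eq:scan} with $T=\{\min S\}$, because $|\Gamma_S|-|\Gamma_{S\setminus\{j\}}|$ and $-\chi_S$ do not decrease when a set $S$ containing $j$ is enlarged. \qed

\subsection{Proof of Proposition \ref{prop:rand}}\label{app:rand}
Let $E_j$ be the set of feature vectors of the points of $\mathcal C[\eta_j]$. If $T$ is the complement of $S$, the annihilator of $\bigcup_{j\in T}E_j$ is $\eta_TB_{\be_S}$. So this union spans a space of dimension $|\Gamma|-|\Gamma_S|$. By Lemma \ref{lem:rado}, the right side of \eqref{eq:rank} is the largest rank over all placements.

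Take a placement with this rank and a nonzero minor of that size. Replace its points by the random samples, one at a time. As a function of the point being replaced, the minor is either a nonzero constant or a band-limited function that does not vanish identically on the relevant component. Its zeros on that component have dimension at most $n-2$, and hence probability zero. The minor therefore stays nonzero almost surely, which proves \eqref{eq:rank}. The term $S=\emptyset$ in \eqref{eq:rank} equals $r$, and it is the minimum exactly when \eqref{eq:hall} holds. \qed

\end{document}
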